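# How Gentle Can a Wakeup Call Be? Unavoidable Collisions When the Number of Devices Is Unbounded

Claude

*Autonomous unpublished manuscript*

## Abstract

In the wakeup problem, $n$ anonymous devices start together on a slotted channel without collision detection and must produce a slot with exactly one sender. Biswas and Young charge a cost $\mathcal C$ for each collision. They show how to trade collisions for idle time when $n$ is below a threshold determined by $\mathcal C$. We ask how many collisions remain when one algorithm must succeed for every $n$, but may idle for as long as it likes.

With private coins, every algorithm has at least $\frac14\ln n-\frac12$ expected collisions for infinitely many $n$, and $\frac13\ln n$ is achievable for all large $n$. With a shared random seed, the answer is a convergence test. Let $f$ be positive and nondecreasing, with $f(n)/\ln n$ nonincreasing. Then $f(n)$ expected collisions are achievable for all large $n$ if and only if $\sum_n f(n)/(n\ln^2 n)$ diverges.

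Under a regularity condition on the latency, we also determine which pairs of latency and collision bounds are achievable together. For fixed $\mathcal C$ and $n\to\infty$, the best possible bound on the larger of expected latency and expected collision cost, using $b$ shared random bits, is $\Theta(\mathcal C\log n/\min\{2^b,\log\mathcal C\})$.

## 1 Introduction

A wakeup algorithm can waste a slot in two ways: nobody sends, or several devices send and collide. The classical measure of performance, latency, treats the two alike. Biswas and Young [5] separate them by charging an additional cost $\mathcal C$ for every collision.

Their algorithm, Aim-High, starts with the tiny sending probability $2^{-\mathcal C^\epsilon}$ and raises it slowly. If the number of devices is well below $2^{\mathcal C^\epsilon}$, it usually succeeds without any collision. For larger systems it collides many times. The analysis absorbs these collisions because $\mathcal C$ is then polylogarithmic in the system size.

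**Can Patience Replace Collisions?** It is natural to ask whether these collisions are necessary. If the devices know an upper bound on their number, they can spread out over a very long window and make collisions as unlikely as they wish. Likewise, the lower bounds on collision cost in [5, 6] tend to zero as the permitted latency grows.

We show that patience has a limit when no upper bound is known. Even with unrestricted latency, logarithmically many collisions are necessary for infinitely many system sizes. Shared randomness lowers this limit, and we determine by how much.

### 1.1 Model and Notation

We use the model of [5]. There are $n\ge2$ devices, which we call **packets**, all present from the first slot. They are anonymous, run the same algorithm, and know no upper bound on $n$.

**Communication.** A slot is **empty**, a **success**, or a **collision** according to whether zero, one, or several packets send in it. The execution ends at the first success. A **wakeup algorithm** is one that succeeds with probability 1 for every $n\ge2$.

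**No Collision Detection.** A listener cannot tell an empty slot from a collision, and collision costs provide no feedback. Before the first success, a packet therefore learns only that no success has occurred.

**Randomness.** It follows that any **private-coin** algorithm is described by a probability space $(\Omega,\mu)$ and events $A_1,A_2,\ldots$. Each packet independently draws a point of $\Omega$, and sends in slot $s$ if its point lies in $A_s$. The algorithm is **fair** if these events are independent. Our lower bounds do not assume fairness.

In a **shared-coin** algorithm, the events $A_s$ may also depend, measurably, on a random seed known to all packets. The value of $n$ is fixed before the seed is drawn. An algorithm uses **$b$ shared bits** if its seed is uniform on $\{0,1\}^b$. We write $b=\infty$ for an arbitrary seed.

**Metrics.** Let $L_n$ be the **latency**, the index of the first successful slot. Let $X_n$ be the number of collisions before that slot, and let $K(n)=E[X_n]$. For a known collision cost $\mathcal C\ge4$, the objective of [5] is
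$$\mathrm{cost}(n)=\max\{E[L_n],\ \mathcal C\,K(n)\}.$$

**Notation.** We write $\lg$ for the base-2 logarithm, and
$$\Sigma_f(u,v)=\sum_{u\le m\le v}\frac{f(m)}{m\ln^2m},$$
where $m$ ranges over integers. Let $f$ and $T$ be positive functions on $[2,\infty)$.

- We call $f$ a **regular collision budget** if $f(z)$ is nondecreasing and $f(z)/\ln z$ is nonincreasing.
- We call $T$ a **regular latency budget** if it is nondecreasing, $T(z)\ge\ln z$, and $T(z^2)\le D\,T(z)$ for some constant $D$.

In examples, functions are understood to be adjusted on an initial interval where necessary.

### 1.2 Our Results

Our first two theorems give lower bounds that hold whatever the latency.

**Theorem 1 (private coins).**

1. *Every private-coin wakeup algorithm has $K(n)\ge\frac14\ln n-\frac12$ for infinitely many $n$.*
2. *Some fair wakeup algorithm has $K(n)\le\frac13\ln n$ for all large $n$, and expected latency $O(\log n)$.*

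**Theorem 2 (shared coins).**

1. *Every shared-coin wakeup algorithm satisfies $\displaystyle\sum_{n\ge2}\frac{K(n)}{n\ln^2n}=\infty$.*
2. *If $f$ is a regular collision budget and $\displaystyle\sum_{n\ge2}\frac{f(n)}{n\ln^2n}=\infty$, then some shared-coin wakeup algorithm has $K(n)\le f(n)$ for all large $n$.*

For example, a shared seed can achieve $\ln n/(\ln\ln n\cdot\ln\ln\ln n)$ expected collisions. It cannot achieve $O(\ln n/(\ln\ln n)^{1.01})$. Part (2) makes no promise about latency. The next theorem shows that latency is governed by how quickly the same series accumulates.

**Theorem 3 (trade-off).** *Let $f$ be a regular collision budget and $T$ a regular latency budget. There is a shared-coin wakeup algorithm with $K(n)=O(f(n))$ and $E[L_n]=O(T(n))$ if and only if, for some constant $A$,*
$$\liminf_{n\to\infty}\ \Sigma_f\big(n,\,e^{A\,T(n)}\big)>0.$$
*The "only if" direction holds for every positive $f$.*

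Thus, expected latency $O(\log n)$ rules out $o(\log n)$ expected collisions. For any fixed $\delta>0$, expected latency $O(\log^{1+\delta}n)$ permits $O(\log n/\log\log n)$ expected collisions. No polylogarithmic latency permits $o(\log n/\log\log n)$.

We next determine the optimal value of the objective of [5] for large $n$.

**Theorem 4 (cost).** *Fix $\mathcal C\ge4$ and $b\in\{0,1,2,\ldots\}\cup\{\infty\}$. Over wakeup algorithms that use $b$ shared bits,*
$$\inf\ \limsup_{n\to\infty}\frac{\mathrm{cost}(n)}{\ln n}=\Theta\!\left(\frac{\mathcal C}{\min\{2^b,\log\mathcal C\}}\right),$$
*where the implied constants are absolute.*

About $\lg\lg\mathcal C$ shared bits therefore save a factor of $\Theta(\log\mathcal C)$, and further bits save only a constant factor. The theorem concerns the regime in which Aim-High guarantees cost $\log^{O(1/\epsilon)}n$. It says nothing about the regime where $\mathcal C$ is large compared with $\log n$.

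Finally, neither patience nor a shared seed improves on the standard $O(\log^2n)$ bound that holds with high probability.

**Theorem 5 (tail).** *For every $\gamma>0$, every shared-coin wakeup algorithm has $\Pr\big(X_n\ge\frac{\gamma}{30}\ln^2n\big)>n^{-\gamma}$ for infinitely many $n$.*

## 2 Related Work

With collision detection, Willard [16] achieves expected latency $O(\log\log n)$. Without it, the Decay strategy of Bar-Yehuda et al. [3] gives latency $O(\log n)$ in expectation and $O(\log^2n)$ with high probability. Lavault et al. [13] obtain $O(\log n)$ expected latency with no bound on $n$, by scanning geometrically growing ranges of estimates.

Matching lower bounds on latency appear in work of Kushilevitz and Mansour [12], Farach-Colton et al. [9], and Newport [15]. These bounds count empty slots. They hold even when an upper bound on $n$ is known, and in that setting collisions can be made arbitrarily rare.

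Anderton et al. [2] demonstrate the practical importance of collision costs, and Biswas et al. [4] study these costs for contention resolution. The closest work to ours is that of Biswas and Young on static wakeup [5] and dynamic wakeup [6]. For fair algorithms, their lower bounds say that latency $L$ forces $\Omega(1/L)$ expected collisions. To our knowledge, no earlier lower bound for static wakeup grows with $n$ and is independent of the latency.

Chang and Jiang [7] prove a result of a similar kind for a different resource. Without collision detection, leader election with finite expected time needs $\Omega(\log\log n)$ energy per device for infinitely many $n$.

We borrow several ideas:

- Descending from a large window comes from Aim-High [5], and growing the range of windows comes from [13].
- Randomly shifting a geometric sequence is standard in search and online bidding [8, 11].
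- We select our sweeps by Madow's systematic sampling [14].
- In Lemma 7, the idea of emptying the small sets and applying a correlation inequality to the large ones goes back to Alon et al. [1].

## 3 Algorithm Specification

All of our upper bounds use one algorithm, **Aim-Higher**. Its parameter is an infinite set $S$ of positive integers, which may depend on the shared seed. Fix $\kappa=1/2000$.

```
AIM-HIGHER(S)
for each k in S, in increasing order:        // sweep k
    M ← 2^k
    for j = M, M−1, ..., 1:                  // one slot for each j
        y(j) ← 4M · (j/M)^(1+κ)
        send with probability exp(−y(j))
        if success: terminate
```

Packets use fresh private coins in every slot, so the algorithm is fair when $S$ is fixed. We call $y(j)$ the **level** of the slot; it is the logarithm of the window size. A sweep of length $M$ descends from level $4M$ almost to level $0$.

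### 3.1 Context and Overview

This subsection is informal, and the proofs do not rely on it.

**3.1.1 A Baseline via Lists.** Think of an algorithm as a list of the levels $1,2,3,\ldots$ in some order. A system with $\ln n\approx x$ succeeds when level $x$ is listed. Higher levels listed earlier are free, and each lower level listed earlier costs a collision.

The ideal list would count down from infinity, which is impossible. In any actual list, infinitely many $x$ come after all lower levels. This suggests Theorem 1.

**3.1.2 Design Choices.**

**Why a Shared Seed?** A sweep of length $M$ costs $M$ collisions to every system beyond its reach. This is a heavy price when $x$ is just beyond $4M$, and a small one, relative to $x$, when $x\gg M$. A random choice of $S$ hides where the sweeps begin.

The total price cannot be hidden, however. Since $\int_{4M}^\infty M\,dx/x^2=1/4$ for every $M$, each sweep adds a constant to $\int K(e^x)\,dx/x^2$. Infinitely many sweeps are needed, and this suggests Theorem 2.

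**Why Uneven Levels?** When $S$ is sparse, a failed sweep is followed by a much longer one, so failures must be rare. Repeating every level would inflate the number of collisions. Instead, the exponent $1+\kappa$ packs the lower levels more densely. A sweep then becomes very reliable for systems far below its top level, while its length stays proportional to that level.

## 4 Upper Bound

Fix $n\ge2$, and let $x=\ln n$ and $\beta=\kappa/(1+\kappa)$. A slot with sending probability $p$ is **light** if $np\le1$, and **heavy** otherwise. A light slot is a success with probability
$$np(1-p)^{n-1}\ge np/e.\tag{1}$$

As a function of a real variable, $y$ has inverse $y^{-1}(z)=\frac z4(4M/z)^\beta$. For $M=2^k$, define
$$r_k=\frac{y^{-1}(x)}{x}=\frac14\left(\frac{2^{k+2}}x\right)^{\beta}.$$
These numbers form a geometric progression with the fixed ratio $2^\beta$. Hence, uniformly in $n$,
$$\sum_k r_ke^{-r_k/48}=O(1),\qquad\text{and}\qquad\sum_{k:\,r_k\ge R}r_ke^{-r_k/48}\to0\ \text{ as }R\to\infty.\tag{2}$$

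**Lemma 1.** *If $2^k\ge x$, then sweep $k$ has at most $r_kx$ heavy slots, all of which follow its light slots. Given that the sweep starts, its light slots all fail with probability at most $2e^{-r_k/48}$.*

*Proof.* Slot $j$ is heavy exactly when $y(j)<x$, that is, when $j<r_kx$. This gives the first claim.

Since $x\ge\ln2$, we have $x+1\le3x\le4M$. For $z\in[x,x+1]$,
$$(y^{-1})'(z)=(1-\beta)\frac{y^{-1}(z)}z\ge\frac12\cdot\frac{r_kx}{3x}=\frac{r_k}6.$$
So at least $r_k/6-1$ slots have their level in $[x,x+1]$. These slots are light and have $np\ge1/e$. By (1), each independently succeeds with probability at least $e^{-2}>1/8$. They all fail with probability at most $\exp(-(r_k/6-1)/8)\le2e^{-r_k/48}$. ∎

**Lemma 2.** *Let $\theta_k=\Pr(k\in S)$. Aim-Higher is a wakeup algorithm, its light slots contain at most 2 collisions in expectation, and*
$$K(n)\le2+\sum_{2^k<x}\theta_k2^k+2x\sum_{2^k\ge x}\theta_k\,r_ke^{-r_k/48}.$$

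*Proof.* Condition on the seed. Since $S$ is infinite and $r_k\to\infty$, Lemma 1 shows that a success occurs with probability 1.

A light slot is a collision with probability at most $\binom n2p^2\le np/2$. By (1), this is at most twice its probability of success. Whether a slot is executed depends only on earlier slots. So the expected number of light collisions is at most twice the expected number of successes, which is 1.

If sweep $k$ is started and $2^k\ge x$, then by Lemma 1 it executes at most $2xr_ke^{-r_k/48}$ heavy slots in expectation. If $2^k<x$, it executes at most $2^k$. Averaging over the seed gives the bound. ∎

**Lemma 3.** *Let $T$ be a regular latency budget with constant $D$, and let $Q\ge1$. Suppose that for every seed and every integer $a\ge0$, the set $S$ contains some $k>a$ with $2^k\le Q\,T(\exp(2^a))$. Then $E[L_n]=O(Q\,T(n))$, where the implied constant depends only on $D$.*

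*Proof.* Let $a\ge0$ be the least integer with $2^a\ge x$, so that $2^a\le2x$. For $k\ge a$, we have
$$T(\exp(2^k))\le D^{k-a+1}T(n)\qquad\text{and}\qquad r_k\ge\tfrac14\,2^{\beta(k-a)}.$$
The sweeps with $k\le a$ take at most $4x\le4T(n)$ slots in total. The first sweep with $k>a$ takes at most $QD\,T(n)$ slots.

Any later sweep is run only if its predecessor $k>a$ has failed, and its length is at most $QD^{k-a+1}T(n)$. By Lemma 1, the later sweeps contribute at most
$$Q\,T(n)\sum_{i\ge1}2D^{i+1}\exp\!\big(-2^{\beta i}/192\big)=O(Q\,T(n))$$
slots in expectation. ∎

### 4.1 Case 1: Private Coins

To reach the constant $1/3$, we need a closer analysis of a sweep whose length is comparable to $x$. Near level $x$, its levels are almost equally spaced. For large $n$, a slot at level $x-z$ succeeds with probability close to
$$g(z)=\exp(z-e^z).$$

**Lemma 4.** *For all $\rho>0$ and all real $\phi$,*
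$$\rho\prod_{\ell\in\mathbb Z}\Big(1-g\big((\phi+\ell)/\rho\big)\Big)\le0.333.$$

*Proof.* We may assume $\rho\ge0.33$. Put $v=g+g^2/2$, so that $1-g\le e^{-v}$. The function $v$ is a Schwartz function. Substituting $\lambda=e^z$ gives
$$\hat v(\omega)=\int_{\mathbb R} v(z)e^{i\omega z}\,dz=\Gamma(1+i\omega)+2^{-3-i\omega}\,\Gamma(2+i\omega).$$
Thus $\hat v(0)=9/8$. For $\omega>0$, the identity $|\Gamma(1+i\omega)|^2=\pi\omega/\sinh(\pi\omega)$ gives
$$|\hat v(\pm\omega)|\le V(\omega):=\sqrt{\frac{\pi\omega}{\sinh(\pi\omega)}}\left(1+\frac{\sqrt{1+\omega^2}}8\right).$$

For $\omega\ge2$, we have $(\ln V)'(\omega)\le\frac14-\frac\pi2+\frac18<-1.1$. In this range $V$ is decreasing, and $V(m\omega)\le9^{-(m-1)}V(\omega)$ for integers $m\ge1$. Since $2\pi\rho>2$, Poisson summation yields
$$\sum_{\ell\in\mathbb Z}v\big((\phi+\ell)/\rho\big)\ge\rho\Big(\frac98-2\sum_{m\ge1}V(2\pi m\rho)\Big)\ge\rho\,\alpha(\rho),$$
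where $\alpha(\rho)=\frac98\big(1-2V(2\pi\rho)\big)$ is increasing.

The quantity in the lemma is therefore at most $\rho e^{-\rho\alpha(\rho)}$. On each interval below, we bound $\alpha$ by its value at the left endpoint.

| Range of $\rho$ | $V(2\pi\rho)\le$ | $\alpha(\rho)\ge$ | $\rho e^{-\rho\alpha(\rho)}\le$ |
|---|---|---|---|
| $[0.33,\,0.45]$ | $0.18$ | $0.72$ | $0.326$ |
| $[0.45,\,0.57]$ | $0.07$ | $0.96$ | $0.330$ |
| $[0.57,\,0.70]$ | $0.0251$ | $1.068$ | $0.332$ |
| $[0.70,\,\infty)$ | $0.0083$ | $1.106$ | $0.333$ |

The last column uses the fact that, for constant $\alpha$, the function $\rho e^{-\alpha\rho}$ increases up to $\rho=1/\alpha$, where it attains its maximum $1/(e\alpha)$. ∎

**Lemma 5.** *Fix $\eta\in(0,1)$. Take any sequence of sizes $n\to\infty$, each paired with a sweep of length $M\in[\eta x,x/\eta]$. Let $Z_n$ be the expected number of heavy slots executed in that sweep, given that it starts. Then $\limsup Z_n/x\le0.333(1+\kappa)$.*

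*Proof.* Pass to a subsequence along which $Z_n/x$ tends to its limit superior and $M/x$ tends to some $\lambda$. If $\lambda\le1/4$, we are done, because $Z_n\le M$.

Otherwise, let $j^*=y^{-1}(x)$. Then $j^*/x\to r:=\frac14(4\lambda)^\beta$, and $j^*/M$ tends to a limit in $(0,1)$. Passing to a further subsequence, assume that $j^*-\lfloor j^*\rfloor\to\phi$. Put $\rho=r/(1+\kappa)$.

Fix a positive integer $W$. For large $n$, the sweep contains the slots $j=\lfloor j^*\rfloor-\ell$ for all $|\ell|\le W$. The derivative $y'(j)=4(1+\kappa)(j/M)^\kappa$ tends to $1/\rho$, uniformly for $|j-j^*|\le W+1$. Therefore
$$x-y(\lfloor j^*\rfloor-\ell)\to(\phi+\ell)/\rho,$$
and the success probability of that slot tends to $g((\phi+\ell)/\rho)$.

At most $W+1$ of these $2W+1$ slots are heavy. There are at most $j^*$ other heavy slots, and they are executed only if all $2W+1$ slots fail. Hence
$$\lim\frac{Z_n}x\le(1+\kappa)\,\rho\prod_{|\ell|\le W}\Big(1-g\big((\phi+\ell)/\rho\big)\Big).$$
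Let $W\to\infty$ and apply Lemma 4. ∎

### 4.2 Case 2: Shared Coins

Let $f$ be a regular collision budget and let $B>0$. Put $F_k=f(\exp(2^k))$ for $k\ge0$. For $k\ge1$, put
$$\theta_k=\min\Big\{1,\ B\,\frac{F_k-F_{k-1}}{2^k}\Big\}.$$
Let $P_k=\theta_1+\cdots+\theta_k$, with $P_0=0$.

The seed is a uniform number $U\in[0,1)$. Define $S_{f,B}$ to be the set of $k$ for which $(P_{k-1},P_k]$ contains a point of $U+\mathbb Z$. Then $\Pr(k\in S_{f,B})=\theta_k$.

**Lemma 6.**

1. *Let $0\le a<a'$ be integers. The set $S_{f,B}$ meets $(a,a']$ for every seed, provided that*
$$\frac14\,\Sigma_f\big(\exp(2^a),\exp(2^{a'})\big)-\frac{F_a}{2^{a+1}}\ge\frac1B.\tag{3}$$
2. *If $S_{f,B}$ is infinite for every seed, then Aim-Higher$(S_{f,B})$ has $K(n)\le2+c_0Bf(n)$, for an absolute constant $c_0$.*

*Proof.* (1) For $z\ge e$, comparison with an integral gives
$$\sum_{z\le m\le z^2}\frac1{m\ln^2m}\le\frac1{z\ln^2z}+\frac1{2\ln z}\le\frac1{\ln z}.$$
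Apply this with $z=\exp(2^{k-1})$ for each $a<k\le a'$. It shows that the value of $\Sigma_f$ in (3) is at most $2\sum_{a<k\le a'}F_k/2^k$. Consequently,
$$\sum_{a<k\le a'}\frac{F_k-F_{k-1}}{2^k}\ge\frac12\sum_{a<k\le a'}\frac{F_k}{2^k}-\frac{F_a}{2^{a+1}}\ge\frac1B.$$
Whether or not some $\theta_k$ is capped at 1, it follows that $P_{a'}-P_a\ge1$. So $(P_a,P_{a'}]$ contains a point of $U+\mathbb Z$.

(2) Since $f$ is nondecreasing, telescoping gives $\sum_{2^k<x}\theta_k2^k\le Bf(n)$. Since $f(z)/\ln z$ is nonincreasing, every $k$ with $2^k\ge x$ has $\theta_k\le BF_k/2^k\le Bf(n)/x$. Now apply Lemma 2 and (2). ∎

### 4.3 Performance of Aim-Higher

**Proof of Theorem 1(2).** Light slots contribute at most 2 to $K(n)$, so it remains to count heavy slots. For $\eta\in(0,1)$, the sweeps of length at most $\eta x$ contain at most $2\eta x$ slots in total.

The sweeps of length at least $x/\eta$ have $r_k\ge\frac14(4/\eta)^\beta$. By Lemma 1 and (2), we can fix $\eta$ so small that these two groups together execute at most $10^{-4}x$ heavy slots in expectation, for every $n$.

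Take $S=\{h,2h,3h,\ldots\}$ with $h=\lceil2\lg(1/\eta)\rceil$. At most one sweep has length in $(\eta x,x/\eta)$, and Lemma 5 applies to it. Thus
$$\limsup_{n\to\infty}\frac{K(n)}{\ln n}\le0.333\cdot1.0005+10^{-4}<\frac13.$$
Lemma 3, with $T=\ln$ and $Q=2^h$, gives $E[L_n]=O(\log n)$. The constant in this latency bound is very large. ∎

**Proof of Theorem 2(2).** Take $B=1/(2c_0)$. Because the series diverges, for every $a$ there is an $a'$ satisfying (3). So $S_{f,B}$ is infinite for every seed, and Lemma 6 gives $K(n)\le2+f(n)/2$. Divergence also forces the nondecreasing function $f$ to tend to infinity. Hence $K(n)\le f(n)$ for all large $n$. ∎

**Proof of Theorem 3, "if".** Suppose first that $f(z)/\ln z$ has a positive limit. Take $S=\{1,2,\ldots\}$. By Lemmas 2 and 3, both $K(n)$ and $E[L_n]$ are $O(\log n)$, which suffices.

Otherwise, $F_a/2^a\to0$. We may assume that $A\ge2$ and that the limit inferior exceeds some $c>0$. Given $a$, put $n_a=\lceil\exp(2^a)\rceil$ and $a'=\lceil\lg(A\,T(n_a))\rceil$, so that $a'>a$. For large $a$, the left side of (3) is at least $c/8$.

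Take $B=8/c$. By Lemma 6, for all large $a$ and every seed, $S_{f,B}$ contains some $k>a$ with
$$2^k\le2A\,T(n_a)\le2AD\,T(\exp(2^a)).$$
Enlarging the constant covers the finitely many remaining $a$. Lemma 3 now gives $E[L_n]=O(T(n))$, and Lemma 6 gives $K(n)=O(f(n))$. ∎

**Proof of Theorem 4, upper bound.** Let $h$ be the largest power of 2 that is at most $\min\{2^b,\frac12\lg\mathcal C\}$. Use $\lg h$ shared bits to choose a uniform residue modulo $h$, and let $S$ consist of the positive integers with that residue.

Then $\theta_k=1/h$, so Lemma 2 and (2) give $K(n)\le2+O(x/h)$. Lemma 3, with $T=\ln$ and $Q=2^h\le\sqrt{\mathcal C}$, gives $E[L_n]=O(\sqrt{\mathcal C}\,x)$. Since $\sqrt{\mathcal C}=O(\mathcal C/h)$, we obtain
$$\mathrm{cost}(n)=O\big(\mathcal C+(\mathcal C/h)\ln n\big)$$
for every $n\ge2$. ∎

**Remark.** The absence of collision detection is essential to the lower bounds that follow. With collision detection, packets can abandon a sweep at its first collision. The proof of Lemma 2 then gives $K(n)\le|\{k\in S:2^k<\ln n\}|+O(1)$. For sparse $S$, this grows as slowly as we wish.

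## 5 Lower Bound

Our arguments look only at the first $t$ slots of an algorithm. We choose $t$ so that all small systems have probably succeeded by then. We then find larger systems that collide in many of these slots without succeeding.

For counting purposes, we let packets follow the events $A_1,\ldots,A_t$ even after a success. This changes neither $L_n$ nor $X_n$.

### 5.1 Private Coins

**Proof of Theorem 1(1).** Let $H_m$ be the $m$-th harmonic number. Take any $n_0\ge11$, so that $H_{n_0}>3$. Choose $t$ such that $\Pr(L_m\le t)\ge3/4$ for all $2\le m\le n_0$. With $p_s=\mu(A_s)$, define
$$\mathsf{busy}(m)=\sum_{s\le t}\big(1-(1-p_s)^m\big),\qquad\mathsf{solo}(m)=\sum_{s\le t}mp_s(1-p_s)^{m-1}.$$
These are the expected numbers of nonempty slots and of slots with exactly one sender. They satisfy
$$\mathsf{busy}(m)-\mathsf{busy}(m-1)=\frac{\mathsf{solo}(m)}m\qquad\text{and}\qquad\Pr(L_m\le t)\le\mathsf{solo}(m).$$
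It follows that $\mathsf{busy}(n_0)\ge\frac34(H_{n_0}-1)>\frac12H_{n_0}$.

Since $\mathsf{busy}(m)\le t$ for all $m$, there is a first $n>n_0$ with $\mathsf{busy}(n)\le\frac12H_n$. For this $n$, we have $\mathsf{busy}(n-1)>\frac12H_{n-1}$. Therefore
$$\mathsf{solo}(n)<\tfrac12\qquad\text{and}\qquad\mathsf{busy}(n)>\tfrac12H_{n-1}\ge\tfrac12\ln n.$$

With $n$ packets, let $Y_s$ indicate that slot $s$ is nonempty, and let $Y=\sum_{s\le t}Y_s$. Writing $z^+=\max\{z,0\}$, we have
$$E\big[(EY-Y)^+\big]\le\sum_{s\le t}E\big[(EY_s-Y_s)^+\big]=\sum_{s\le t}\big(1-(1-p_s)^n\big)(1-p_s)^n\le\mathsf{solo}(n).$$
The event $L_n>t$ has probability greater than $1/2$. On this event, all $Y$ nonempty slots are collisions. Thus
$$K(n)\ge E\big[Y\,\mathbf 1_{L_n>t}\big]\ge EY\cdot\Pr(L_n>t)-E\big[(EY-Y)^+\big]\ge\tfrac14\ln n-\tfrac12.$$
Since $n_0$ can be arbitrarily large, the claim follows. ∎

### 5.2 Shared Coins

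The bad size found above may depend on the seed. To handle shared coins, we show that a typical seed has a whole set of bad sizes, whose weight is bounded below.

We use a Poisson number of packets. In this subsection $x$ is a real variable, and $N(x)$ is a Poisson variable of mean $e^x$, independent of all coins. The events $A_s$ also define executions with zero packets or one packet, and $X_0=X_1=0$. The Gamma integral and the Chernoff bound give, for integers $m\ge1$,
$$\int_{-\infty}^\infty\Pr(N(x)=m)\,dx=\frac1m,\qquad\Pr\big(N(x)\notin[e^x/2,\,2e^x]\big)\le\delta(x):=2e^{-e^x/8}.\tag{4}$$
We also use **Harris's inequality** [10]: if finitely many events are increasing in a finite family of independent real random variables, then the probability of their intersection is at least the product of their probabilities.

The next lemma summarizes the first $t$ slots of any private-coin algorithm by a single function.

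**Lemma 7.** *For every private-coin algorithm and every $t$, there is a nondecreasing, continuously differentiable function $G:\mathbb R\to[0,3t]$ such that, for all $x$,*
$$\Pr\Big(L_{N(x)}>t\ \text{ and }\ X_{N(x)}\ge\tfrac13\big(G(x)-G'(x)\big)\Big)\ge e^{-G'(x)}.$$

*Proof.* *Ordering the slots.* Let $U_0=\emptyset$. For $j=1,\ldots,t$, choose a slot $s_j\le t$, not chosen before, that minimizes $\mu(A_{s_j}\setminus U_{j-1})$. Break ties by index. Call the minimum $a_j$, and put
$$U_j=U_{j-1}\cup A_{s_j},\qquad q_j=\max_{i\le j}a_i.$$

*Defining $G$.* Let $z_0\in(1,2)$ solve $e^{z_0}=2+z_0$, and set
$$\psi(z)=\begin{cases}z,&0\le z\le z_0,\\-\ln\big(1-(1+z)e^{-z}\big),&z>z_0.\end{cases}$$
The choice of $z_0$ makes $\psi$ continuous. For $z\le z_0$, the value $e^{-\psi(z)}$ is the probability that a Poisson variable of mean $z$ equals zero. For $z>z_0$, it is the probability that this variable is at least 2.

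By convexity of $w\mapsto-\ln(1-w)$, for $z>z_0$ we have
$$\psi(z)\le z_0\,\frac{(1+z)e^{-z}}{(1+z_0)e^{-z_0}}\le z\,e^{z_0-z}.$$
So $\Psi(z)=\int_0^z\psi(w)\,dw/w$ is at most $z_0+1<3$. Define
$$G(x)=\sum_{j\le t}\Psi(e^xq_j),\qquad\text{so that}\qquad G'(x)=\sum_{j\le t}\psi(e^xq_j).$$

*A failure event.* Fix $x$, and let $m$ be the number of indices $j$ with $e^xq_j\le z_0$. Since the $q_j$ are nondecreasing, these indices are $1,\ldots,m$. We have
$$\mu(U_m)=\sum_{j\le m}a_j\le\sum_{j\le m}q_j.$$
For $j>m$, write $q_j=a_i$ with $i\le j$. Then $i>m$, because $e^xa_i>z_0$. Slot $s_j$ was available at step $i$, so
$$\mu(A_{s_j}\setminus U_m)\ge\mu(A_{s_j}\setminus U_{i-1})\ge a_i=q_j.$$

Let $\mathcal E_0$ be the event that no packet draws a point of $U_m$. For $j>m$, let $\mathcal E_j$ be the event that at least two packets draw points of $A_{s_j}\setminus U_m$.

The numbers of packets in the atoms of the algebra generated by $A_1,\ldots,A_t$ are independent Poisson variables. The events $\mathcal E_j$ with $j>m$ are increasing in these numbers. They are also jointly independent of $\mathcal E_0$. By Harris's inequality, all of these events and $\mathcal E_0$ hold together with probability at least
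$$\prod_{j\le t}e^{-\psi(e^xq_j)}=e^{-G'(x)}.$$
In that case, slots $s_1,\ldots,s_m$ are empty and the other $t-m$ slots are collisions.

Finally, $\Psi=\psi$ on $[0,z_0]$ and $\Psi<3$ everywhere. So $G(x)\le G'(x)+3(t-m)$, as required. ∎

If small systems succeed, then $G$ is large early on. Since $G$ is bounded, it must later flatten out. Wherever $G$ is large and flat, Lemma 7 gives many collisions.

**Lemma 8.** *Fix a shared-coin algorithm, a positive integer $t$, reals $r,u>0$, and $d\in\{1,2\}$. Suppose that*
$$\Pr(L_{N(x)}>t)\le\tfrac12\exp(-4ru^{d-1})\qquad\text{for all }x\in[u/2,u].$$
*Then $v=(3t/r)^{1/d}$ exceeds $u$, and*
$$\int_u^v\exp\big(2drx^{d-1}\big)\,\Pr\Big(X_{N(x)}\ge\tfrac r3\,x^{d-1}(x-2d)\Big)\,\frac{dx}x\ge\frac{\ln2}{2d}.$$

*Proof.* For each seed, let $G$ be the function from Lemma 7. By its construction, $G$ depends measurably on the seed. Jensen's inequality and Lemma 7 give
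$$E\big[e^{-2G(u)/u}\big]\le E\Big[\exp\Big(-\frac2u\int_{u/2}^uG'(x)\,dx\Big)\Big]\le\frac2u\int_{u/2}^uE\big[e^{-G'(x)}\big]\,dx\le\tfrac12e^{-4ru^{d-1}}.$$
By Markov's inequality, $G(u)\ge2ru^d$ with probability at least $1/2$. Fix a seed for which this holds. Since $G\le3t=rv^d$, we have $v>u$.

On $[u,v]$, let $w(x)=\ln\big(G(x)/(rx^d)\big)$. Then $w(u)\ge\ln2$ and $w(v)\le0$. So there is a subinterval on which $w$ passes from $\ln2$ to $0$ while staying in $[0,\ln2]$. Let $R$ be the part of this subinterval where $w'<0$. Since $w'=G'/G-d/x\ge-d/x$, we have
$$\ln2\le\int_R-w'(x)\,dx\le d\int_R\frac{dx}x.$$

For $x\in R$, we have $G(x)\ge rx^d$ and $G'(x)<d\,G(x)/x\le2drx^{d-1}$. Lemma 7 therefore shows that, for this seed and every $x\in R$,
$$\Pr\Big(X_{N(x)}\ge\tfrac r3\,x^{d-1}(x-2d)\ \Big|\ \text{seed}\Big)\ge\exp\big(-2drx^{d-1}\big).$$
Conditioned on this seed, the integral in the lemma is thus at least $(\ln2)/d$. Averaging over the seed completes the proof. ∎

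**Lemma 9.** *There is an absolute constant $n_1$ with the following property. Let $n\ge n_1$, and let $t$ be a positive integer. If a shared-coin algorithm has $\Pr(L_m>t)\le1/10$ for all $2\le m\le4n$, then*
$$\Sigma_K\big(n,\,e^{13t}\big)\ge\frac1{65}.$$

*Proof.* Put $u=\ln(2n)$. By (4), for large $n$ and all $x\in[u/2,u]$,
$$\Pr(L_{N(x)}>t)\le\frac1{10}+\delta(u/2)\le\frac1{2e}.$$
Lemma 8, with $d=1$ and $r=1/4$, gives
$$\int_u^{12t}\Pr\Big(X_{N(x)}\ge\frac{x-2}{12}\Big)\frac{dx}x\ge\frac{\ln2}{2\sqrt e}>0.21.$$

Split the probability according to the value $m$ of $N(x)$. Values outside $[e^x/2,2e^x]$ contribute at most $\int_u^\infty\delta(x)\,dx/x$, which is below $0.005$ for large $n$. Values inside that range satisfy $n\le m\le e^{13t}$. For large $n$, they also satisfy $(x-2)/12\ge(\ln m)/13$ and $1/x\le1.01/\ln m$.

By (4) and Markov's inequality,
$$0.205\le1.01\sum_{n\le m\le e^{13t}}\frac{\Pr\big(X_m\ge(\ln m)/13\big)}{m\ln m}\le1.01\cdot13\cdot\Sigma_K\big(n,e^{13t}\big).$$
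The claim follows. ∎

### 5.3 Completing the Proofs

**Proof of Theorem 2(1).** A wakeup algorithm succeeds with probability 1 for every size. So for each $n\ge n_1$, some $t$ satisfies the hypothesis of Lemma 9. Every tail of the series is therefore at least $1/65$, and the series diverges. ∎

**Proof of Theorem 3, "only if".** Suppose that $E[L_m]\le A_0T(m)$ and $K(m)\le A_0f(m)$ for all $m\ge m_0$. Put $t=\lceil10A_0T(4n)\rceil$.

For $m_0\le m\le4n$, Markov's inequality gives $\Pr(L_m>t)\le1/10$. For the finitely many $m<m_0$, the same holds once $n$ is large, because $t\to\infty$.

For $n\ge4$, we have $T(4n)\le D\,T(n)$, so $13t\le A\,T(n)$ for a constant $A$. Lemma 9 now gives $\Sigma_f(n,e^{A\,T(n)})\ge1/(65A_0)$ for all large $n$. ∎

**Proof of Theorem 4, lower bound.** Suppose that $\mathrm{cost}(m)\le\Lambda\ln m$ for all large $m$.

If $b$ is finite, fix one seed. It has probability $2^{-b}$, and conditioning on it gives a private-coin wakeup algorithm. Theorem 1(1) then implies $\Lambda\ge\mathcal C/2^{b+2}$.

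It remains to show that $\Lambda=\Omega(\mathcal C/\log\mathcal C)$ for every $b$. We may assume $\Lambda\le\mathcal C$. As in the previous proof, Lemma 9 applies with $t=\lceil10\,\mathcal C\ln(4n)\rceil$ for all large $n$. Hence, as $n\to\infty$,
$$\frac1{65}\le\frac\Lambda{\mathcal C}\sum_{n\le m\le e^{13t}}\frac1{m\ln m}=\frac\Lambda{\mathcal C}\big(\ln(130\,\mathcal C)+o(1)\big).$$
Thus $\Lambda\ge\mathcal C/(65\ln(130\,\mathcal C))$. ∎

**Proof of Theorem 5.** Put $r=\gamma/5$. For large $u$, we have $\delta(u/2)\le\frac14e^{-4ru}$. Choose $t$ such that $\Pr(L_m>t)\le\frac14e^{-4ru}$ for all $2\le m\le2e^u$. By (4), Lemma 8 applies with $d=2$. So for all large $u$,
$$\int_u^\infty e^{4rx}\,\Pr\Big(X_{N(x)}\ge\tfrac r3\,x(x-4)\Big)\frac{dx}x\ge\frac{\ln2}4.\tag{5}$$

Suppose, contrary to the theorem, that $\Pr\big(X_m\ge\frac r6\ln^2m\big)\le m^{-5r}$ for all large $m$. By (4), for large $x$ the probability in (5) is at most $(e^x/2)^{-5r}+\delta(x)$. The integrand is then $O(e^{-rx})$, so the integral tends to zero as $u\to\infty$. This contradicts (5). ∎

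The order $\log^2n$ in Theorem 5 is attained by a standard version of Decay. Its $i$-th pass uses the probabilities $2^{-1},\ldots,2^{-i}$. By (1), every pass with $i\ge\lceil\lg n\rceil$ succeeds with probability at least $1/(2e)$. So for fixed $\gamma$, it finishes within $O(\log^2n)$ slots with probability at least $1-n^{-\gamma}$.

## 6 Conclusion and Future Work

For anonymous packets with no collision detection and no bound on their number, idle time cannot replace collisions. With private coins, the best guarantee on expected collisions that holds for all large $n$ is logarithmic. With shared coins, a regular budget $f$ is achievable exactly when $\sum_n f(n)/(n\ln^2n)$ diverges.

Two questions remain open. The first is the exact private-coin constant, which we have placed between $1/4$ and $1/3$. The second concerns packets that arrive over time and share a global clock. Our lower bounds still apply there, since the packets may all arrive together, but our upper bounds assume a simultaneous start.
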